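# Learning with classifier-based context: regret is governed by channel capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study repeated decision making in a non-stationary environment when the context is a probability distribution over classes. The agent must compete, on every exponentially weighted window, with all policies that map classes to actions. The existing bound for this problem grows with the number of classes, which is exponential in the number of classifiers combined. We show that the minimax regret is determined by the set of possible measurements, viewed as a noisy channel. With full feedback we characterize it up to a universal constant for every measurement set, number of actions, and window length. For many classifiers, learning becomes possible exactly when the logarithm of the window length passes the Shannon capacity. The regret follows a Gaussian curve across this threshold, and the same law governs memory. Beyond the threshold we obtain the exact regret exponent. With bandit feedback and a reacting environment, a chi-squared capacity takes over, and an explicit rule attains it up to logarithmic factors for any fixed number of actions. Two examples show that reaction costs at most a polynomial factor for noisy classifiers and an exponential factor for classifiers that abstain.

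**Keywords:** discounted regret, contextual information, Boltzmann learning, channel capacity, adversarial bandits

## 1. Introduction

We ask how much experience an agent needs before it can use the output of a classifier as well as the best policy in hindsight. Anderson and Hespanha (2025) introduced a model for this question in non-stationary environments. Before each decision, the agent receives a probability distribution over a set $\mathcal C$ of classes. A *classifier-based policy* draws a class from this distribution and maps it to one of $N$ actions. Regret is measured over a soft window of effective length $W$. After tuning, their bound for Boltzmann learning is of order $\sqrt{|\mathcal C|\log(N|\mathcal C|)/W}$.

The factor $|\mathcal C|$ limits the approach. Their malware detector combines three binary classifiers by taking the product of the reported distributions. With $n$ classifiers this gives $2^n$ classes, so the bound asks for a window longer than $2^n$, and the algorithm stores $N2^n$ numbers. However, a measurement is a distribution, and measurements that overlap force every policy to act similarly on them. Counting classes ignores this constraint.

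Our starting point is to regard the set $\mathcal Y$ of possible measurements as a communication channel, whose input is a measurement $y$ and whose output is a class drawn from $y$. A policy can treat many measurements differently only if they can be told apart at the output of this channel. We turn this observation into three contributions.

1.) We show that the minimax regret is essentially $1-1/N$ times the probability of correct decoding for the best code with about $W$ messages (Theorem 1). We also determine it, up to a universal constant, by a convex program whose solution gives the temperatures that make Boltzmann learning optimal (Theorem 2).

2.) For $n$ classifiers we obtain the exact limiting learning curve. Its location is the Shannon capacity and its width is set by the channel dispersion. The same curve describes the effect of limited memory. For longer windows we obtain the exact regret exponent (Theorem 3).

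3.) When the agent sees only the cost of its own action and the environment reacts to past actions, we characterize the minimax regret by a chi-squared capacity (Theorem 4). The hard instances now come from codes whose decoder may decline to answer but is reliable when it does answer.

Section 2 reviews earlier work and Section 3 defines the problem. Sections 4 and 5 treat full and bandit feedback, and Section 6 works out two examples. All proofs are in the appendices.

## 2. Related Work

*Discounted regret* without context was studied by Chernov and Zhdanov (2010), Kapralov and Panigrahy (2011), and Cesa-Bianchi et al. (2012). Yang et al. (2026) adapt to an unknown discount factor. With full feedback, *sequential Rademacher complexity* characterizes regret abstractly (Rakhlin et al., 2015). Closest to our upper bound in Theorem 2 are the *per-coordinate learning rates* of McMahan and Streeter (2010) and Duchi et al. (2011), whose regret is a sum of coordinatewise Euclidean norms. We use that idea. Our contribution is to identify the resulting minimax value with coding quantities of $\mathcal Y$.

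Capacities appear in the *redundancy-capacity theorem* for logarithmic loss (Merhav and Feder, 1998) and in the chi-squared capacity bounds of Eldowa et al. (2024) for *bandits with mediator feedback*. In both, the channel input is the comparator. Here it is the context. The exponent in Theorem 3 has the form of the *soft-covering* exponent (Yagli and Cuff, 2019), and our low-memory rule uses random sampling as in *channel resolvability* (Han and Verdú, 1993). We also use the submodularity of decoding probability (Barman and Fawzi, 2018) and the idea of *erasure decoding* (Forney, 1968).

For *adversarial contextual bandits*, Exp4 (Auer et al., 2002) gives average regret of order $\sqrt{N|\mathcal C|\log N/W}$ in our setting. Rakhlin and Sridharan (2016) and Foster and Krishnamurthy (2018) give general upper bounds in terms of Rademacher complexity. For a fixed number of actions, these are about the $1/2$ and $2/3$ powers of the average full-feedback regret. Gaps between oblivious and adaptive adversaries are known in other models (Filmus et al., 2024; Jin, 2026). Our bandit rule combines multiplicative second-order updates (Cesa-Bianchi et al., 2007), a grid of learning rates (Koolen and van Erven, 2015), time selection (Blum and Mansour, 2007), and the exploration bonus of Auer et al. (2002).

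## 3. Problem Formulation

Let $\mathcal A$ be a set of $N\ge2$ actions, $\mathcal C$ a finite set of classes, and $\mathcal Y$ a known nonempty compact set of probability distributions on $\mathcal C$. At time $k=1,2,\dots$, the environment chooses a measurement $y_k\in\mathcal Y$ and costs $J_k\in[0,1]^{\mathcal A}$. The agent sees $y_k$ and draws an action $a_k$. It then observes $J_k$ under *full feedback*, or only $J_k(a_k)$ under *bandit feedback*. A *reacting* environment chooses $(y_k,J_k)$ as a function of $a_1,\dots,a_{k-1}$. An *oblivious* one fixes the sequence in advance.

A classifier-based policy assigns an action distribution to each class. Its cost is linear in these distributions, so it suffices to compete with maps $h:\mathcal C\to\mathcal A$, whose cost is
$$J_k(h):=\sum_c y_k(c)\,J_k(h(c)).$$

Fix a forgetting factor $0<\lambda\le1/2$ and put $\theta:=e^{-\lambda}$, $W:=1/(1-\theta)$, and $T:=\lceil1/\lambda\rceil$. Then $W/2\le T\le 2W$.

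**Definition 1 (Minimax discounted regret)** *Let*
$$R:=\inf_{\text{rule}}\ \sup_{\text{environment},\,h,\,k}\ \frac1W\sum_{\ell=1}^k\theta^{k-\ell}\,\mathrm E\big[J_\ell(a_\ell)-J_\ell(h)\big].$$
*We write $R^{\rm full}$ for full feedback in reacting environments, and $R^{\rm obl}$ and $R^{\rm react}$ for bandit feedback in oblivious and reacting environments.*

This is the discounted regret of Anderson and Hespanha (2025) with multiplicative constant one, evenly spaced decisions, and the normalizing factor replaced by its limit. Up to constants it is a finite-horizon quantity.

**Lemma 1** *In each model, let $V_T$ be the minimax undiscounted total regret over $T$ rounds. Then $V_T/e\le WR\le5V_T$.* □

**Definition 2 (Channel quantities)** *The best probability of correctly decoding $M$ equally likely messages is*
$$S(M):=\frac1M\max_{y^1,\dots,y^M\in\mathcal Y}\ \sum_c\max_i y^i(c).$$
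*The Rényi capacity of order $\alpha>1$ (Csiszár, 1995) is*
$$C_\alpha:=\frac{\alpha}{\alpha-1}\ln\max_\mu\sum_c\big(\mathrm E_{y\sim\mu}\,y(c)^\alpha\big)^{1/\alpha},$$
*where $\mu$ ranges over distributions on $\mathcal Y$. It is nondecreasing in $\alpha$, and its limit $C_1$ as $\alpha\downarrow1$ is the Shannon capacity.*

Throughout, $\lesssim$ hides universal constants and $0/0:=0$.

## 4. Boltzmann Learning with Class-Dependent Temperatures

Our rule has an inverse temperature $\beta_c$ for each class and uses weights $0\le\tilde y_k\le y_k$. Starting from zero energies, it sets
$$q_{k,c}(a):=\frac{e^{-\beta_cE_{a,c}(k)}}{\sum_{\bar a}e^{-\beta_cE_{\bar a,c}(k)}},\qquad E_{a,c}(k+1):=\theta\big(E_{a,c}(k)+\tilde y_k(c)J_k(a)\big),\tag{1}$$
and draws $a_k$ from
$$p_k(a):=\sum_c\tilde y_k(c)\,q_{k,c}(a)+\frac{1-\|\tilde y_k\|_1}{N}.\tag{2}$$
With bandit feedback, $J_k(a)$ in (1) is replaced by $J_k(a)I_{a_k=a}/p_k(a)$. Unlike the rule of Anderson and Hespanha (2025), this one normalizes each class separately.

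### 4.1. Main Results: Regret and Decoding

**Theorem 1 (Regret and decoding)** *For every integer $M\ge1$,*
$$\Big(1-\frac1N\Big)\big(1-e^{-M/W}\big)S(M)\ \le\ R^{\rm full}\ \le\ \Big(1-\frac1N\Big)S(M)+\sqrt{\frac{M\ln N}{2W}}.$$
*The same bounds hold for $R^{\rm obl}$ and $R^{\rm react}$, with the last term replaced by $\sqrt{2MN\ln N/W}$. (Proof in Appendix A.)* □

The lower bound is used with $M$ somewhat larger than $W$, and the upper bound with $M$ somewhat smaller. When the regret is small, the next result is more precise. For $m>0$, define
$$\kappa(m):=\inf_{Q\in(0,\infty)^{\mathcal C}}\Big\{\sum_cQ_c+\max_{y\in\mathcal Y}\sum_c\frac{y(c)^2}{y(c)+mQ_c}\Big\}.\tag{3}$$

**Theorem 2 (All measurement sets)** *Let $m=W/\ln N$. Then*
$$\frac{\kappa(m)}{250}\le R^{\rm full}\le2\kappa(m).$$
*The upper bound is obtained by (1)–(2) with $\tilde y_k=y_k$ and $\beta_c=1/(mQ_c)$, and the lower bound uses oblivious environments. Moreover, for all $m>0$ and $1<\alpha\le2$,*
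$$2\sqrt{\frac{e^{C_2}}m}-\frac{|\mathcal C|}m\ \le\ \kappa(m)\ \le\ 2\Big(\frac{e^{C_\alpha}}m\Big)^{1-1/\alpha}.\tag{4}$$
*(Proof in Appendix A.)* □

For long windows the regret is therefore of order $\sqrt{e^{C_2}\ln N/W}$. The effective number of classes is $e^{C_2}\le|\mathcal C|$, with equality when $\mathcal Y$ is the whole simplex.

### 4.2. Multiple Classifiers

Suppose that each of $n$ classifiers reports a distribution from a fixed polytope $\mathcal Y_0$, and that the measurement is their product:
$$\mathcal Y=\{y^{(1)}\otimes\cdots\otimes y^{(n)}:\ y^{(j)}\in\mathcal Y_0\}.$$
The environment chooses the $n$ reports jointly and arbitrarily. Here and in Section 6, $C_\alpha$ denotes the capacity of a *single* classifier, that is, of the channel whose inputs are the vertices of $\mathcal Y_0$.

For parts (a) and (b) below, assume that the information density of this channel has the same variance $\sigma^2>0$ under every capacity-achieving input. This variance is the channel *dispersion*. Let $\Phi$ be the standard normal distribution function.

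**Theorem 3 (Multiple classifiers)** *Fix $N$ and $\mathcal Y_0$, and let $n\to\infty$.*

*(a) If $\ln W=nC_1+x\sigma\sqrt n+o(\sqrt n)$, then $R^{\rm full}$, $R^{\rm obl}$, and $R^{\rm react}$ all converge to*
$$\Big(1-\frac1N\Big)\big(1-\Phi(x)\big).\tag{5}$$

*(b) Restrict the agent to carry at most $B$ bits between rounds. If $\ln\min\{W,B\}=nC_1+x\sigma\sqrt n+o(\sqrt n)$, the minimax full-feedback regret also converges to (5).*

*(c) If $\ln W=nr+o(n)$ with $r>0$, then*
$$-\frac1n\ln R^{\rm full}\ \longrightarrow\ \max_{1\le\alpha\le2}\frac{\alpha-1}{\alpha}\,(r-C_\alpha).\tag{6}$$
*(Proof in Appendix B.)* □

Playing uniformly at random guarantees regret $1-1/N$. If either the window or the memory is exponentially smaller than $e^{nC_1}$, no rule does better asymptotically. If both are exponentially larger, the regret vanishes.

## 5. Bandit Feedback in Reacting Environments

Bandit feedback does not move the learning threshold, but it can change the rate beyond it. For $m\ge1$, define
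$$\chi(m):=\max_{m'\le m}\ \max_{y^1,\dots,y^{m'}\in\mathcal Y}\ \sum_c\frac{\sum_iy^i(c)^2}{\sum_iy^i(c)},\qquad \xi:=\max_{1\le m\le T}\min\Big\{\frac{\chi(m)}m,\sqrt{\frac{\chi(m)}T}\Big\}.$$
The sum in $\chi(m)$ is one plus the chi-squared information between a uniformly chosen codeword and the channel output. Since $1\le\chi(m)\le mS(m)\le m$, we have $T^{-1/2}\le\xi\le1$.

### 5.1. Learning Rule

The rule runs for $T$ rounds and is restarted as in the proof of Lemma 1. Put $\gamma:=\xi$ and assume $N\gamma\le1/2$, since otherwise the upper bound below is trivial. Let
$$G:=1+\lceil\log_2(T^2|\mathcal C|)\rceil,\qquad K:=N|\mathcal C|G,\qquad\Lambda:=\ln(TK^2),\qquad\eta_j:=\Lambda2^j/T.$$
The rule keeps a weight $\omega_{c,a,j}$, initially one, for each class, action, and $0\le j<G$. In round $k$ it does the following.

1. Find a distribution $p_k$ with all entries above $\gamma$, and a number $Z>0$, such that
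$$\sum_{c,j}\omega_{c,a,j}\,x_{c,a,j}=Z\,(p_k(a)-\gamma)\quad\forall a,\qquad x_{c,a,j}:=\min\{\eta_jy_k(c),\,p_k(a)/8\}.\tag{7}$$
2. Draw $a_k\sim p_k$ and set
$$q(a):=\frac{p_k(a)-\gamma}{1-N\gamma},\qquad v(a):=\frac{\gamma-J_k(a)I_{a_k=a}}{p_k(a)},\qquad g_k(a):=v(a)-\langle q,v\rangle.$$
3. Multiply each $\omega_{c,a,j}$ by $1+x_{c,a,j}\,g_k(a)$.

Equation (7) has a unique solution, which can be found by bisection. Indeed, its left side divided by $p_k(a)-\gamma$ decreases continuously and strictly from $\infty$ to $0$ as $p_k(a)$ ranges over $(\gamma,\infty)$. Each $Z$ thus determines $p_k$, and $\sum_ap_k(a)$ decreases from $\infty$ to $N\gamma$ as $Z$ grows.

**Theorem 4 (Reacting environments)** *For every measurement set,*
$$\frac{\xi}{\ln T}\ \lesssim\ R^{\rm react}\ \lesssim\ N\xi\ln^2(N|\mathcal C|T),$$
*and the rule above attains the upper bound. (Proof in Appendix C.)* □

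### 5.2. Oblivious Environments

The change from $\kappa$ to $\xi$ is due to reaction. Without reaction, the following rule nearly matches full feedback. Draw independent unit exponential variables $X_c$ once per block of $T$ rounds. Assign round $k$ to the class $c_k:=\arg\min_cX_c/y_k(c)$, and run a separate copy of Exp3 for each class. This coupling is the finite-alphabet Poisson representation of Li and El Gamal (2018).

**Proposition 1** *$R^{\rm full}\lesssim R^{\rm obl}\lesssim\sqrt{N\ln N\ln T}\;R^{\rm full}$. In particular, (6) also holds for $R^{\rm obl}$. (Proof in Appendix C.)* □

## 6. Examples

In both examples $N$ is fixed and $\ln W=nr+o(n)$ with $r>0$. The proofs are in Appendix D.

### 6.1. Noisy Classifiers

Suppose that each of $n$ malware detectors reports a probability in $[\delta,1-\delta]$, where $0<\delta<1/2$. The channel is binary symmetric. For $\delta=0.1$ we have $e^{C_1}\approx1.445$ and $e^{C_2}=1.64$. The window and memory needed are thus about $1.445^n$, although there are $2^n$ classes. For long windows the regret is of order $\sqrt{1.64^n/W}$.

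**Proposition 2** *For these classifiers, $R^{\rm react}$ has the same exponent (6) as $R^{\rm full}$. More precisely, $R^{\rm react}\le n^{O(1)}R^{\rm full}$.* □

### 6.2. Abstaining Classifiers

Suppose instead that each classifier spreads mass $\varepsilon\in(0,1)$ over $L\ge2$ labels and puts the remaining mass on a class "unknown." This is an erasure channel.

**Proposition 3** *Let $\psi(t)=\ln(1-\varepsilon+\varepsilon L^t)$. Then*
$$-\frac1n\ln R^{\rm full}\to\max_{0\le t\le1/2}\big(tr-\psi(t)\big),\qquad-\frac1n\ln R^{\rm react}\to\max_{0\le t\le1}\frac{tr-\psi(t)}{1+t}.\qquad\square$$

For large $r$, this gives
$$R^{\rm full}=\frac{(1-\varepsilon+\varepsilon\sqrt L)^{\,n+o(n)}}{\sqrt W},\qquad R^{\rm react}=\frac{(1-\varepsilon+\varepsilon L)^{\,n/2+o(n)}}{\sqrt W}.$$
By strict concavity of the square root, the second quantity is exponentially larger. The "unknown" class lets a policy act safely most of the time and take a risk only when it is sure. An agent that wants to learn where such risks pay must bear the cost of trying them.

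## 7. Conclusion

The cost of classifier-based context is set by the channel from measurements to classes. Its Shannon capacity determines the window and memory needed for learning. Its Rényi capacities determine the rate with full feedback, and its chi-squared capacity determines the rate with bandit feedback against a reacting opponent. Two questions remain open. Theorem 4 does not determine the dependence on $N$, and we have a single-letter formula for the reacting exponent only in the two examples above.

## Appendix A. Proofs of Lemma 1 and Theorems 1 and 2

For lower bounds we may draw the environment and the policy at random, independently of the agent's randomization, since some realization does at least as well as the average.

**Proof of Lemma 1.** We have $\theta^{T-1}\ge1/e\ge\theta^T$. Run a discounted rule on the costs $\theta^{\ell-1}J_\ell$ for $T$ rounds. Its unnormalized discounted regret at time $T$ is $\theta^{T-1}$ times its total regret on the $J_\ell$. Hence $V_T\le eWR$.

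Conversely, take a $T$-round rule with regret at most $V$. Restart it every $T$ rounds and scale the $i$th cost of each block by $\theta^{T-i}$. At any time, the completed blocks contribute at most $V/(1-1/e)$ to the unnormalized discounted regret. The current block contributes at most $eV$, as one sees by setting its remaining costs to zero. The sum is at most $5V$. □

**The basic inequality.** Fix a class and let $F(E):=-\beta^{-1}\ln\big(\frac1N\sum_ae^{-\beta E_a}\big)$. This function is concave and $F(0)=0$, so $F(\theta E)\ge\theta F(E)$. Also $F(E)\le E_a+\beta^{-1}\ln N$ for every $a$. For $x\ge0$ and $q\propto e^{-\beta E}$,
$$F(E+x)=F(E)+\langle q,x\rangle-\Delta,\qquad\Delta\le\min\Big\{\|x\|_\infty,\ \frac\beta8\|x\|_\infty^2,\ \frac\beta2\sum_aq(a)x(a)^2\Big\}.$$
The three bounds follow from monotonicity of $F$, Hoeffding's lemma, and $e^{-s}\le1-s+s^2/2$ for $s\ge0$. Iterating along (1), with increments $x_\ell$, gives for every $a$
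$$\sum_{\ell\le k}\theta^{k-\ell}\big(\langle q_\ell,x_\ell\rangle-x_\ell(a)\big)\le\frac{\ln N}\beta+\sum_{\ell\le k}\theta^{k-\ell}\Delta_\ell.\tag{8}$$

**Proof of Theorem 1.** Take an optimal code $y^1,\dots,y^M$ and a decoder $d(c)\in\arg\max_iy^i(c)$. Put $u(c):=\max_iy^i(c)$, so that $\|u\|_1=MS(M)\le M$.

*Lower bound.* Give each message an independent uniform label $b_i\in\mathcal A$. Present the codewords once each, in uniformly random order, with costs $J(a)=I_{a\ne b_i}$ for message $i$. In each round the agent's expected cost is $1-1/N$. The policy $h(c)=b_{d(c)}$ has expected cost $(1-1/N)(1-S(M))$. The normalized weights of these $M$ rounds sum to $1-\theta^M\ge1-e^{-M/W}$.

*Upper bound.* We first show that
$$\sum_c(y(c)-u(c))_+\le S(M)\qquad\forall y\in\mathcal Y.\tag{9}$$
Some message $i$ satisfies $\sum_{c:d(c)=i}u(c)\le S(M)$. Deleting it leaves an envelope $u'\le u$ with $\|u'\|_1\ge\|u\|_1-S(M)$. Replacing it by $y$ cannot improve the code, so $\|u'\|_1+\sum_c(y(c)-u'(c))_+\le\|u\|_1$. This implies (9).

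Now use $\tilde y_k=\min\{y_k,u\}$ and $\beta_c=\beta/u(c)$, omitting classes with $u(c)=0$. Uniform play costs at most $1-1/N$ more than any action. By (9), the mass $y_k-\tilde y_k$ therefore contributes at most $(1-1/N)S(M)$ to the regret.

For the remaining mass, sum (8) over the classes with $a=h(c)$. Since $\beta_c\tilde y_k(c)\le\beta$, this contributes at most $M\ln N/(\beta W)+\beta/8$.

With bandit feedback the estimates are unbiased, and the conditional expectation of the sum of the $\Delta$ terms in a round is at most
$$\frac\beta2\sum_a\frac{\sum_c\tilde y_k(c)q_{k,c}(a)}{p_k(a)}\le\frac{\beta N}2.$$
This replaces $\beta/8$. Optimizing $\beta$ gives both bounds. □

**Proof of Theorem 2.** The upper bound follows by summing (8) over the classes and using $\min\{y,y^2/b\}\le2y^2/(y+b)$.

The objective in (3) is convex in $Q$, and $\mathcal Y$ is compact. Sion's minimax theorem gives
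$$\kappa(m)=\max_\mu\sum_c\inf_{Q>0}\Big\{Q+\mathrm E_\mu\frac{y(c)^2}{y(c)+mQ}\Big\}.\tag{10}$$
The lower bound in (4) follows by replacing the denominator with $1+mQ$ and minimizing. For the upper bound, use $y^2/(y+b)\le y^\alpha b^{1-\alpha}$ and take $Q=(\mathrm E_\mu y(c)^\alpha)^{1/\alpha}m^{1/\alpha-1}$. Rescaling $Q$ in (3) also shows that
$$\kappa(m)/s\le\kappa(sm)\le\kappa(m)\le1\qquad\forall s\ge1.\tag{11}$$

For the regret lower bound, let $b:=\min\{\lfloor\log_2N\rfloor,T\}$ and $m':=\lfloor T/b\rfloor$, so that $T/2\le bm'\le T$. Draw $y^1,\dots,y^{m'}$ independently from a maximizer of (10) for $m'$. Fix a class, write $v_i=y^i(c)$, and let $s_c:=\mathrm E\|v\|_2$. By independence and Jensen's inequality,
$$s_c\ge\sum_i\mathrm E\frac{v_i^2}{v_i+\|v_{-i}\|_2}\ge m'\,\mathrm E\frac{v_1^2}{v_1+s_c}.$$
Taking $Q=s_c/m'$ in (10), or $Q\downarrow0$ if $s_c=0$, gives $\sum_cs_c\ge m'\kappa(m')/2$.

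Label the actions by vectors in $\{\pm1\}^b$, using every vector at least once. For each $i\le m'$ and $j\le b$, play one round with measurement $y^i$ and costs $J(a)=(1-\epsilon_{ij}a_j)/2$, where the $\epsilon_{ij}$ are independent fair signs. Any remaining rounds have zero cost. The agent's expected cost in each of the $bm'$ rounds is $1/2$. A policy can choose each of the $b$ signs separately for each class. By Khintchine's inequality,
$$V_T\ge\frac b2\sum_c\mathrm E\Big|\sum_i\epsilon_{i1}y^i(c)\Big|\ge\frac b{2\sqrt2}\sum_cs_c\ge\frac{T\kappa(m')}{8\sqrt2}.\tag{12}$$
If $b=T$, the first inequality already gives $V_T\ge T/2$. Otherwise $b\ge\frac12\ln N$, so $m'\le4m$ and $\kappa(m')\ge\kappa(m)/4$. In both cases Lemma 1 gives $R^{\rm full}\ge\kappa(m)/(64\sqrt2\,e)\ge\kappa(m)/250$. □

## Appendix B. Proof of Theorem 3

Every measurement is a mixture of products of vertices of $\mathcal Y_0$, which we call *pure* measurements. The objectives defining $S$ and $\chi$ are convex in each codeword, so pure codewords suffice. Thus $S(M)$ is the optimal success probability for $n$ uses of a discrete memoryless channel.

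Put $\psi(t):=tC_{1/(1-t)}$ for $0\le t<1$, extended continuously to $t=1$. It is nondecreasing and convex, because $L^\alpha$ norms are nondecreasing in $\alpha$ and log-convex in $1/\alpha$. We use three published facts.

- **(F1)** If $\ln M=nC_1+x\sigma\sqrt n+o(\sqrt n)$, then $S(M)\to1-\Phi(x)$ (Strassen, 1962; Hayashi, 2009).
- **(F2)** For $r\ge0$, $-\frac1n\ln S(\lceil e^{nr}\rceil)\to\Gamma(r):=\max_{0\le t\le1}(tr-\psi(t))$ (Arimoto, 1973; Dueck and Körner, 1979).
- **(F3)** The Rényi capacity of $n$ channel uses is $nC_\alpha$ (Arimoto, 1973).

**Part (a).** Apply Theorem 1 with $M=\lceil nW\rceil$ for the lower bound and $M=\lceil W/n\rceil$ for the upper bound, and use (F1).

**Part (b), lower bound.** Label the messages as in the proof of Theorem 1, but present an independent uniform message in every round. The agent's state $\zeta$ before a round is independent of that round's message. The labels are independent, so their mutual informations with $\zeta$ satisfy $\sum_iI(b_i;\zeta)\le B\ln2$. By the inequalities of Pinsker and Jensen, the agent plays the correct label with probability at most $1/N+\sqrt{B/M}$. Letting $k\to\infty$, its regret is at least
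$$(1-1/N)S(M)-\sqrt{B/M}.$$
Take $M=\lceil n\min\{W,B\}\rceil$. Use this bound when $B\le W$ and Theorem 1 otherwise, and apply (F1).

**Part (b), upper bound.** Let $W':=\min\{W,B\}$ and $\theta':=1-1/W'$. A nonnegative regret bound for window $W'$ implies the same bound for window $W$ (cf. Kapralov and Panigrahy, 2011). This is because the power series of $(1-\theta'z)/(1-\theta z)$ has nonnegative coefficients that sum to $W/W'$.

The agent first replaces $y_k$ by a random pure measurement with mean $y_k$. This preserves the expected cost of every fixed policy. There are $e^{O(n)}$ pure measurements.

Let $M:=\lceil W'/n^6\rceil$ and $D:=Mn^3$. Take $u$ and $\tilde y=\min\{y,u\}$ from the proof of Theorem 1. At the start, draw classes $c_1,\dots,c_D$ independently from $u/\|u\|_1$, and define
$$\hat y(j):=\frac{\|u\|_1}{D}\,\frac{\tilde y(c_j)}{u(c_j)}\le\frac MD=n^{-3}.$$
Fix $h$. For each pure $y$ and each $a$, the sum $\sum_{j:h(c_j)=a}\hat y(j)$ has mean $\sum_{c:h(c)=a}\tilde y(c)\le1$. By Bernstein's inequality, it deviates by more than $n^{-1/2}$ with probability $e^{-\Omega(n^2)}$. With probability $1-o(1)$, uniformly in $h$, no pair $(y,a)$ has such a deviation.

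Rescale $\hat y$ to have total mass one whenever its mass exceeds one. Run (1)–(2) on the $D$ sampled classes with weights $\hat y$, discount $\theta'$, and $\beta_j=\beta D/M$. By (8), with $\beta$ optimized, its regret is at most $\sqrt{M\ln N/(2W')}=o(1)$ against the action distributions
$$\sum_j\hat y(j)\,e_{h(c_j)}+(1-\|\hat y\|_1)\,\mathrm{Unif}(\mathcal A),$$
where $e_a$ is the point mass at $a$. On the event above, these are within $o(1)$ in total variation of $\sum_c\tilde y(c)e_{h(c)}+(1-\|\tilde y\|_1)\mathrm{Unif}(\mathcal A)$. By (9), the latter cost at most $(1-1/N)S(M)$ more than $h$. Fact (F1) gives the limit (5).

The energies lie in $[0,W']$. Rounding them to multiples of $1/(Dn)$ after each round adds $O(1/n)$ to the regret, because $F$ is 1-Lipschitz in the maximum norm. The sampled classes and the energies then occupy $O(Dn)=O(W'/n^2)$ bits, which is at most $B$ for large $n$.

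**Part (c).** Theorem 2 and (F3) show that the exponent is at least the right side of (6).

For the converse, take $M\le T$ and repeat each word of an optimal code $\lfloor T/M\rfloor$ times, with independent random-sign costs as in (12) with $b=1$. Khintchine's inequality gives $V_T\ge\frac14S(M)\sqrt{MT}$. By (F2), the exponent is at most
$$\min_{0\le r'\le r}\Big\{\Gamma(r')+\frac{r-r'}2\Big\}=\max_{0\le t\le1}\big\{\min\{t,\tfrac12\}\,r-\psi(t)\big\}=\max_{0\le t\le1/2}\{tr-\psi(t)\}.$$
The first equality is the minimax theorem, and the second uses monotonicity of $\psi$. Substituting $t=1-1/\alpha$ gives (6). □

## Appendix C. Proofs for Bandit Feedback

By Lemma 1, it suffices to bound the total regret over $T$ rounds.

### C.1. Upper Bound in Theorem 4

Write $\mathrm E_k$ for expectation over $a_k$ given the past. Since $q\le2p_k$, we have $\langle q,v\rangle\in[-2,1]$. Also $|v(a)|\le1/p_k(a)$ and $\mathrm E_kv(a)^2\le2/p_k(a)$. Hence
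$$|x_{c,a,j}\,g_k(a)|\le3/8,\qquad\mathrm E_kg_k(a)^2\le12/p_k(a).$$
The weights therefore stay positive. By (7) and $\langle q,g_k\rangle=0$, their sum always equals $K$.

Define
$$r_k(a):=\langle q,J_k\rangle-J_k(a)-\gamma\sum_{\bar a}\frac{q(\bar a)}{p_k(\bar a)}\le1.$$
Then $\mathrm E_kg_k(a)=r_k(a)+\gamma/p_k(a)\le2$, and
$$\langle p_k,J_k\rangle-J_k(a)\le r_k(a)+3N\gamma.\tag{13}$$

*Step 1: one weight.* Fix $(c,a,j)$, drop these indices, and let $x_k$ be the value of $x_{c,a,j}$ in round $k$. We have $1/(1+s)\le1-s+2s^2$ for $s\ge-1/2$. Consequently,
$$\omega^{-1}\exp\sum_k\big(x_k\mathrm E_kg_k-24x_k^2/p_k\big)$$
is a nonnegative supermartingale starting at one. With probability at least $1-1/T$, all $K$ of these processes are at most $TK$ at time $T$. We work on this event. Since $\omega\le K$,
$$\sum_kx_k\mathrm E_kg_k\le\Lambda+24\sum_kx_k^2/p_k.$$
Checking the cases $\eta y_k\le p_k/8$ and $\eta y_k>p_k/8$ gives
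$$\frac{24x_k^2}{p_k}+2(\eta y_k-x_k)\le\frac{27\eta^2y_k^2}{p_k+\eta y_k}.$$
With $b:=\gamma\sum_ky_k/p_k\le T$, we obtain
$$\sum_ky_kr_k\le\frac\Lambda\eta-b+27\sum_k\frac{\eta y_k^2}{p_k+\eta y_k}.$$
If $b\le1/(T|\mathcal C|)$, then $\sum_ky_kr_k\le b/\gamma\le1/|\mathcal C|$. Otherwise the grid contains an $\eta$ with $b/2<\Lambda/\eta\le b$. In both cases,
$$\sum_ky_kr_k\le\frac1{|\mathcal C|}+54\Lambda\sum_k\frac{y_k^2}{y_k+p_kb}.\tag{14}$$

*Step 2: summing over classes.* Put $m:=\lceil\gamma T\rceil$, so that $m\le\min\{T,2\gamma T\}$. By the definition of $\xi=\gamma$, either $\chi(m)\le\gamma m$ or $\chi(m)\le\gamma^2T$. Thus $\chi(m)\le2\gamma^2T$. Splitting a list into sublists shows that $\chi(i)\le(1+i/m)\chi(m)$ for every $i$.

Fix $a$. Split the rounds into at most $1+\log_2(1/\gamma)$ groups, within each of which $p_k(a)$ varies by at most a factor of two. Let $\mathcal D$ be one group, and let $\mathcal I$ contain each of its rounds independently with probability $\gamma$. For each class and each $k\in\mathcal D$, we have $p_kb\ge\frac\gamma2\sum_{\ell\in\mathcal D}y_\ell$. Jensen's inequality gives
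$$\sum_{k\in\mathcal D}\frac{y_k^2}{y_k+p_kb}\le2\sum_{k\in\mathcal D}\frac{y_k^2}{y_k+\gamma\sum_{\ell\in\mathcal D}y_\ell}\le\frac2\gamma\,\mathrm E_{\mathcal I}\frac{\sum_{k\in\mathcal I}y_k^2}{\sum_{k\in\mathcal I}y_k}.$$
The set $\mathcal I$ does not depend on the class. Summed over classes, the right side is therefore at most
$$\frac2\gamma\,\mathrm E\,\chi(|\mathcal I|)\le\frac{4\chi(m)}\gamma\le8\gamma T,$$
where $\chi(0):=0$.

Now apply (14) with $a=h(c)$, sum over $c$, and bound the last term by summing over all actions and groups. Adding (13) and the contribution of the failure event gives
$$V_T\le2+3N\gamma T+432\,\Lambda N\big(1+\log_2(1/\gamma)\big)\gamma T.$$
Since $\gamma\ge T^{-1/2}$ and $\Lambda\lesssim\ln(N|\mathcal C|T)$, the upper bound follows. □

### C.2. Lower Bound in Theorem 4

*Step 1: a code with erasures.* Fix $m\le T$ and a list attaining $\chi:=\chi(m)$. Let $b_c:=\sum_iy^i(c)$, so that $\chi=\sum_{i,c}y^i(c)^2/b_c$. Pairs with $y^i(c)<b_c/(2m)$ contribute at most $1/2\le\chi/2$. The other pairs fall into at most $H:=1+\lceil\log_2(2m)\rceil$ dyadic ranges of the ratio $y^i(c)/b_c$. So for some $\pi\le1/2$, the pairs with ratio in $[2\pi,4\pi)$ contribute at least $\chi/(2H)$.

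Keep each index independently with probability $\pi$. For each kept $i$, let
$$D_i:=\Big\{c:\ y^i(c)>\sum_{j\ne i\text{ kept}}y^j(c)\Big\},\qquad\varepsilon_i:=y^i(D_i).$$
The sets $D_i$ are disjoint. For a pair $(i,c)$ in the chosen range, Markov's inequality shows that $i$ is kept and $c\in D_i$ with probability at least $\pi/2\ge y^i(c)/(8b_c)$. We can therefore fix an outcome with
$$A:=\sum_i\varepsilon_i\ge\chi/(16H).$$

Let $D:=\bigcup_iD_i$. By construction, $\sum_{i\text{ kept}}y^i(D)\le2A$. Discard the indices with $y^i(D)>4\varepsilon_i$, which carry at most $A/2$ of the sum $A$. Also discard those with $\varepsilon_i<A/(4m)$, which carry at most $A/4$. The remaining indices satisfy
$$y^i(D)\le4\varepsilon_i,\qquad\varepsilon_i\ge\frac A{4m},\qquad\sum_i\varepsilon_i\ge\frac A4.\tag{15}$$

*Step 2: the environment.* Put $\nu:=\min\{A/(4m),\sqrt{A/T}\}$ and $L_i:=\lfloor\varepsilon_i/\nu\rfloor\ge1$. For each remaining index, draw an independent simple random walk from zero, stopped at the first time $\tau_i$ at which it reaches $\pm L_i$. Define $h(c)=1$ if $c\in D_i$ for a walk that ends at $+L_i$, and $h(c)=2$ otherwise.

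The environment runs one stage per index. In stage $i$ it presents $y^i$. Every action other than action 1 costs $1/2$, and
$$J(1)=\frac12-\frac s4+\frac1{64L_i},$$
where $s\in\{\pm1\}$ is the next unused step of walk $i$. The walk advances only when the agent plays action 1, and the stage ends when the walk stops. After the last stage, all costs are $1/2$.

Condition on the steps already used and on the agent's actions, including the current one. Under bandit feedback the agent has seen nothing that depends on $s$, so $s$ is a fair sign. The agent's expected cost is $1/2$, plus a toll of $1/(64L_i)$ if it plays action 1.

Let $\rho:=y^i(\{c:h(c)=1\})$. By (15), $\rho\le4\varepsilon_i$. A walk at position $z$ ends at $+L_i$ with probability $(z+L_i)/(2L_i)$, and the other walks are independent of $s$. The conditional expectation of $s\rho$ is therefore $\varepsilon_i/(2L_i)$. The conditional expected cost of $h$ is at most
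$$\frac12-\frac{\varepsilon_i}{8L_i}+\frac{\varepsilon_i}{16L_i}\le\frac12-\frac\nu{16}.$$

Either the stages fill all $T$ rounds, or the agent pays every toll. Thus
$$V_T\ge\mathrm E\min\{\nu T/16,\ U\},\qquad U:=\sum_i\frac{\tau_i}{64L_i}.$$
The exit times satisfy $\mathrm E\tau_i=L_i^2$ and $\mathrm E\tau_i^2=(5L_i^4-2L_i^2)/3$. Using $L_i\ge\varepsilon_i/(2\nu)$ and (15),
$$\mathrm EU\ge\frac A{512\nu}\ge\frac{\nu T}{512},\qquad\mathrm EU^2\le\frac53(\mathrm EU)^2.$$
By the Paley–Zygmund inequality, $U\ge\mathrm EU/2$ with probability at least $3/20$. Hence $V_T\gtrsim\nu T$. Finally,
$$\nu\ge\frac1{64H}\min\Big\{\frac\chi m,\sqrt{\frac\chi T}\Big\},\qquad H\lesssim\ln T.$$
Maximizing over $m$ completes the proof. □

### C.3. Proof of Proposition 1

The first inequality follows from Theorem 2, whose lower bound uses oblivious environments.

For the second, note that $\mathrm P(c_k=c)=y_k(c)$, so $\mathrm EJ_k(h(c_k))=J_k(h)$. Given the variables $X_c$, each copy of Exp3 faces a fixed cost sequence, of length $n_c$ say. With a decreasing learning rate, its regret is at most $2\sqrt{n_cN\ln N}$ (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1).

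Given $X_c=x$, the event $c_k=c$ has probability $e^{x-x/y_k(c)}$, read as zero if $y_k(c)=0$. Put $s_c:=(\sum_ky_k(c)^2)^{1/2}$. Jensen's inequality gives
$$\mathrm E\sqrt{n_c}\le\int_0^\infty\Big(\sum_ke^{-x/y_k(c)}\Big)^{1/2}dx\le s_c\big(3+\sqrt{2\ln T}\big).$$
For the last step, the ranges $x\le s_c/T$ and $x\ge s_cT$ contribute at most $s_c$ and $2s_c$. On the middle range, apply Cauchy–Schwarz with $\int dx/x=2\ln T$ and $\int_0^\infty x\sum_ke^{-x/y_k(c)}dx=s_c^2$.

For every $b>0$,
$$\sum_k\frac{y_k(c)^2}{y_k(c)+b}\ge\frac{s_c^2}{s_c+b}\ge s_c-b.$$
Taking $b=TQ_c$ gives $\sum_cs_c\le T\kappa(T)$. By (11) and Theorem 2, $\kappa(T)\lesssim R^{\rm full}$. □

## Appendix D. Proofs for the Examples

**Proof of Proposition 2.** Identify pure measurements and classes with points of $\{0,1\}^n$. Put $w_d:=\delta^d(1-\delta)^{n-d}$ and $\varepsilon_d:=\binom ndw_d$.

Take $\mu$ uniform on the pure measurements in (10), write $z=2^nQ$, and keep only the pairs at Hamming distance $d$. This gives
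$$\kappa(T)\ge\inf_{z>0}\Big\{z+\frac{\varepsilon_d2^nw_d}{2^nw_d+Tz}\Big\}\gtrsim\min\Big\{\varepsilon_d,\sqrt{\varepsilon_d2^nw_d/T}\Big\}.\tag{16}$$

Now take a pure list attaining $\chi(m)$, with $m\le T$. Let $f_d(c)$ count its words at distance $d$ from $c$, and let $b_c:=\sum_dw_df_d(c)$. Then
$$\chi(m)=\sum_d\chi_d,\qquad\chi_d:=\sum_c\frac{w_d^2f_d(c)}{b_c}\le\min\{m\varepsilon_d,\ 2^nw_d\}.$$
The function $x\mapsto\min\{x/m,\sqrt{x/T}\}$ is subadditive. By Theorems 2 and 4, it suffices to bound its value at each $\chi_d$ by $n^{O(1)}\kappa(T)$.

If $d>\delta n$, put $d_0:=\lfloor\delta n\rfloor$. Then $w_d\le w_{d_0}$ and $\varepsilon_{d_0}\ge n^{-O(1)}$, so (16) at $d_0$ gives the bound.

If $d\le\delta n$, the channel factors as a binary symmetric channel with crossover probability $d/n$, followed by one with crossover probability at most $1/2$. The $n$-fold matrix $P$ of the second channel is symmetric, stochastic, and positive semidefinite, with diagonal at least $2^{-n}$. Under the first channel, each error pattern of weight $d$ has probability at least $1/((n+1)\binom nd)$. Hence $b_c\ge(Pf_d)(c)/((n+1)\binom nd)$, and
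$$\chi_d\le(n+1)\,\varepsilon_dw_d\sum_c\frac{f_d(c)}{(Pf_d)(c)}.$$

Ratios below one contribute at most $2^n$ to this sum. For $j,l\ge0$, let $\mathcal B$ be the set where $f_d\in[2^j,2^{j+1})$ and the ratio lies in $[2^l,2^{l+1})$. On $\mathcal B$ we have $P\mathbf 1_{\mathcal B}\le2^{1-l}$. Since $P$ is positive semidefinite and fixes the constants,
$$2^{-n}|\mathcal B|^2\le\langle\mathbf 1_{\mathcal B},P\mathbf 1_{\mathcal B}\rangle\le2^{1-l}|\mathcal B|.$$
So $\mathcal B$ contributes at most $4\cdot2^n$. There are $O(n^2)$ nonempty sets of this form, because $f_d\le T$ and the ratio is at most $2^n$. Thus $\chi_d\le n^{O(1)}\varepsilon_d2^nw_d$. Together with $\chi_d\le m\varepsilon_d$ and (16), this gives the required bound. The reverse inequality $R^{\rm react}\ge R^{\rm full}$ is immediate. □

**Proof of Proposition 3.** For one classifier and $t=1-1/\alpha$, the sum in Definition 2 equals $1-\varepsilon+\varepsilon\sum_i\mu_i^{1-t}$ when $\mu$ is supported on the vertices, as we may assume by convexity. It is largest for uniform $\mu$. This identifies $\psi$, and the first limit is (6).

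For each class of the product channel, all pure measurements that give it positive probability give it the same probability. Therefore $\chi(m)=mS(m)$. By monotonicity, the convergence in (F2) is uniform on bounded intervals. Theorem 4 then shows that the exponent of $R^{\rm react}$ is
$$\min_{0\le r'\le r}\max\Big\{\Gamma(r'),\ \frac{r-r'+\Gamma(r')}2\Big\}.$$
The function $\Gamma$ is nondecreasing and 1-Lipschitz, with $\Gamma(0)=0$. So the first term is nondecreasing, the second is nonincreasing, and they meet where $\Gamma(r')=r-r'$. Their common value $z$ satisfies $z=\max_{0\le t\le1}\{t(r-z)-\psi(t)\}$. Solving for $z$ gives the second limit. □
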